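\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bbm,enumitem,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\real}{\mathcal{R}}
\newcommand{\nder}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\size}{size}

\begin{document}
\title{Integration for {ReLU} networks -- which functions admit derivative estimates without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
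The derivative of a ReLU network is computed by a network with ReLU and Heaviside activations which is only polynomially larger. We prove an approximate converse. Let $f_d\colon[0,1]^d\to\R$ have polynomially bounded Lipschitz constants, and suppose that such networks approximate the gradients uniformly within $\eps$, using a number of bits polynomial in $d$ and $\eps^{-1}$. Then the same accuracy is attained by the derivatives of scalar ReLU networks with polynomially many bits. The given fields need not be gradients, no higher regularity is assumed, and $f_d$ may have exponentially many kinks. This yields a necessary and sufficient condition for uniform derivative estimates without the curse of dimensionality. The construction also identifies the closure of all ReLU networks in $W^{1,\infty}$. An exact converse is impossible unless $\#\mathrm{P}$ has circuits of polynomial size.
\end{abstract}

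\section{Introduction}
Neural networks approximate the solutions of several classes of partial differential equations (PDEs) at a cost which is polynomial in the dimension $d$ and the reciprocal accuracy $\eps^{-1}$, see e.g.~\cite{GHJW,HJKN}. Variational methods and feedback controls require the derivative to be accurate as well. For this purpose Berner, Elbr\"achter, Grohs, and Jentzen~\cite{BEGJ} introduced a network derivative $\nder\Phi$ which obeys the chain rule, and used it to propagate estimates of the form
\begin{equation}\label{eq:goal}
\|Df-\nder\Phi\|_{L^\infty}\le\eps
\end{equation}
through compositions of simple building blocks. This leaves open which functions satisfy \eqref{eq:goal} at all, and which do so at polynomial cost.

Sufficient conditions are known. The Sobolev estimates in \cite{GKP,YH,LY} assume additional smoothness, and their rates deteriorate with $d$. In \cite{BDG} the curse of dimensionality is avoided for a heat equation with explicit solution. Continuous piecewise linear (CPL) functions can be represented exactly, with two hidden layers~\cite{BHRSY}, or with a number of neurons polynomial in the number of pieces~\cite{CGR}. The number of pieces is, however, often exponential in $d$.

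A necessary condition can be read off from \cite{BEGJ}: the field $\nder\Phi$ is itself a network with ReLU and Heaviside activations, so $Df$ must be approximable by such networks. Our main result, Theorem~\ref{thm:main}, says that \emph{at polynomial cost this condition is also sufficient}. Here cost is the number of bits in the description of a network, and Lipschitz constants are assumed to be polynomially bounded. We also give an equivalent condition which does not mention networks. To our knowledge no characterization of this kind was available before.

The usual ways of recovering a function from its gradient do not give \eqref{eq:goal}. Quadrature along rays controls only function values. Mollification, and interpolation on a mesh which misses a kink, produce a derivative error comparable to the jump at that kink. Every significant kink therefore has to be reproduced in its exact position, including the places where exponentially many of them meet. We achieve this by interpolating along $d$ orthogonal edges which are selected at random and never cross such a kink.

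Several ingredients are borrowed. Locating a point among all hyperplanes with bounded integer coefficients by repeated passage to a cone goes back to Meyer auf der Heide~\cite{MadH}, and our use of Diophantine approximation follows Frank and Tardos~\cite{FT}. Averaging over random partitions at all scales is familiar from Lipschitz extension~\cite{LN}. The sampling arguments are of the type used by Barron~\cite{Barron} and Adleman~\cite{Adleman}.

Section~\ref{sec:interp} describes the interpolation and Section~\ref{sec:net} turns it into a ReLU network. The characterization follows in Section~\ref{sec:char}. In Section~\ref{sec:real} we drop the restrictions on size and weights and determine the closure of all ReLU networks. The last two sections concern PDEs and the limits of the result.

\section{Setting}
As in \cite{BEGJ}, a ReLU network is a sequence $\Phi=((A_k,b_k))_{k=1}^L$. Its realization $\real\Phi$ is the composition of the maps $y\mapsto A_ky+b_k$, with $y\mapsto y^+=\max\{0,y\}$ applied componentwise in between. Its derivative is
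\begin{equation}\label{eq:nder}
\nder\Phi=A_L\,H(\real_{L-1}\Phi)\,A_{L-1}\cdots H(\real_1\Phi)\,A_1,
\end{equation}
where $\real_k\Phi$ is the realization of the first $k$ pairs and $H(y)=\operatorname{diag}(\one_{(0,\infty)}(y_j))$. By \cite[Thm.~III.1]{BEGJ} we have $\nder\Phi=D(\real\Phi)$ almost everywhere (a.e.).

In a \emph{gated network} each hidden neuron may use $\one_{(0,\infty)}$ instead of the ReLU. A network is \emph{rational} if all weights and biases are, and its \emph{size} is then the number of bits needed to list them. Any acyclic arrangement of neurons can be put into layers at polynomial cost. Maxima, minima, and
\[
\clip(y;\alpha,\beta):=\max\{\alpha,\min\{y,\beta\}\}
\]
are computed exactly by ReLU neurons.

We set $I=[0,1]^d$, identify derivatives of scalar functions with gradients, and write $|\cdot|$ for the Euclidean norm. All $L^\infty$-norms are taken over $I$. The orthogonal projection onto a flat, i.e. an affine subspace, $E$ is denoted by $\pi_E$. The symbol $\poly(\cdots)$ stands for a quantity bounded by a fixed polynomial in its arguments.

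We measure a Lipschitz function $f\colon I\to\R$ in two ways. For $m\in\N$ let $\cL_m$ be the set of nonconstant affine forms on $\R^d$ whose $d+1$ coefficients are integers of modulus at most $2^m$. Their zero sets cut $I$ into open convex \emph{cells}. We define
\[
\osc_m(f):=\max_{C\text{ cell}}\ \operatorname*{ess\,sup}_{x,y\in C}|Df(x)-Df(y)|.
\]
An \emph{$(n,\eps)$-slope circuit} for $f$ is a Boolean circuit which, given rational points $p,p'\in I$ of at most $n$ bits each, returns a rational number within $\eps|p'-p|$ of $f(p')-f(p)$.

We use that polynomial time computations have circuits of polynomial size, and the following result \cite[Prop.~1.39]{LLL}. Given rational $y\in\R^d$ and $\theta\in(0,1)$, one can find in polynomial time $w\in\Z^d$ and $q\in\N$ with
\begin{equation}\label{eq:LLL}
\|qy-w\|_\infty\le\theta,\qquad 1\le q\le Q:=2^{d^2}\theta^{-d}.
\end{equation}

\section{Randomized interpolation}\label{sec:interp}
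Fix $m\in\N$ and a $\Lambda$-Lipschitz function $f\colon I\to\R$ with $\Lambda\ge1$. We extend $f$ to $\R^d$ by composing it with the nearest point projection onto $I$. Slope circuits extend in the same way.

Let $R$ be the power of two with $\sqrt d\le R<2\sqrt d$, and take $\theta=(2d\,2^m)^{-1}$ in \eqref{eq:LLL}. Let $J$ be the least integer with $2^J>68R^3Q2^m$, and put
\[
r_i=2^{-(i+1)J},\qquad \delta_i=4Rr_i,\qquad T=d(d+1)J.
\]
Thus $r_{-1}=1$ and $\delta_0\le1$. Let $N$ be the least power of two with $N\ge6T$. We write $X\lesssim Y$ if $X\le\poly(d,m)\,Y$. In particular $R,J,T,N\lesssim1$.

Given $x\in I$ and shifts $c_1,\dots,c_T\in\{0,\dots,N-1\}$, we now describe a \emph{run} which produces an affine function. Its state consists of a flat $F$, a base point $v$, an affine function $a$, an anchor $p$, and the part of a chain $E_0\subset E_1\subset\dots$ of flats found so far. Initially $F=\emptyset$, $v=p=0$, and $a=0$.

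The state determines a scale $\sigma$ and a proxy $z$ for $x$. As long as $F=\emptyset$ we set $\sigma=1$ and $z=x$. If $F$ was last changed in round $i$, then $v\in F$ and we set
\begin{equation}\label{eq:proxy}
\sigma=\frac{\|x-\pi_Fx\|_\infty}{\delta_i},\qquad z=v+\frac{x-\pi_Fx}{\sigma}.
\end{equation}
So $z$ lies in the same direction from $F$ as $x$, but at a prescribed distance. The anchor tracks $z$ with increasing precision.

There are rounds $i=0,\dots,d$. Round $i$ goes through the meshes $h=r_{i-1}/2,r_{i-1}/4,\dots,r_i$, and for each mesh through the coordinates $l=1,\dots,d$. This makes $T$ steps in total. In step $t$ we put $\Gamma=v_l+h(\Z+c_t/N)$ and
\begin{equation}\label{eq:psi}
\psi_t=\clip\big(\tfrac Nh\dist(z_l,\Gamma)-1;\,0,1\big).
\end{equation}
If $\psi_t=0$, the run is discarded. Otherwise it \emph{survives} the step, and $p_l$ is replaced by the largest point of $\Gamma$ below $z_l$. The last step of round $i$ is completed by two operations.

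\emph{Extension of the chain.} For $i=0$ apply \eqref{eq:LLL} to $p$ and set $E_0=\{w/q\}$. For $i\ge1$ let $y=p-\pi_{E_{i-1}}p$, apply \eqref{eq:LLL} to $y/\|y\|_\infty$, and set $E_i=E_{i-1}+\R w$.

\emph{Freezing.} This takes place only if $\dist(p,E_i)\le2Rr_i$. If $F=\emptyset$, let $v'=\pi_{E_i}p$. Otherwise let $v'$ be the projection of $p$ onto $E_i\cap(v+F^\perp)$, where $F^\perp$ is the space of vectors orthogonal to $F$, and record the edge $[v,v']$. In both cases use the Gram--Schmidt process to record further edges $[v',v'+r_iu]$, with rational $u$ and $\|u\|_\infty=1$, until the directions of all edges of the run form an orthogonal basis of the direction space of $E_i$. With the sum extending over the new edges $[e,e']$, put
\begin{equation}\label{eq:freeze}
\begin{split}
\beta&=\sum\big(f(e')-f(e)\big)\frac{e'-e}{|e'-e|^2},\\
a'&=f(v')+\langle Da+\beta,\,\cdot-v'\rangle.
\end{split}
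\end{equation}
Then replace $(F,v,a,p)$ by $(E_i,v',a',v')$.

The shifts and the selected grid points form the \emph{history} of a run, which determines its state. There are finitely many histories. After multiplication by $\sigma$, every case distinction above, including those within \eqref{eq:proxy} and \eqref{eq:psi}, is a piecewise linear condition on $x$. Hence there is a finite union of hyperplanes, containing the zero sets of $\cL_m$ and all proper flats which occur, off which the case distinctions are locally constant. Points off this union are called \emph{generic}.

\begin{lemma}\label{lem:geom}
Let $x$ be a generic point of a cell $C$. As long as the run survives, it is well defined and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\dim E_i=i$, $z\in C$, and all edges lie in $\overline C$.
\item Just before a freezing in round $i$, $|z-v'|\le\delta_i$.
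\item $\sigma$ never increases, and $\|z-p\|_\infty\le8Rh$ before every step of mesh $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that after round $i<d$ we have $z\in C$,
\begin{equation}\label{eq:inv}
\dist(z,E_i)\ge Rr_i,\qquad \dist(z,\{\ell=0\})>8R^2r_i
\end{equation}
for all $\ell\in\cL_m$ which do not vanish identically on $E_i$.

When $E_i$ is chosen, we have $|z-p|\le Rr_i$. For $i\ge1$ the induction hypothesis therefore gives $\|y\|_\infty\ge r_{i-1}/2$. The vector $qy/\|y\|_\infty$ is orthogonal to $E_{i-1}$, has length at least $1$, and is within $1/2$ of $w$. Hence $\dim E_i=i$. We claim that at this moment
\begin{equation}\label{eq:far}
\dist(z,\{\ell=0\})>16R^2r_i\quad\text{if }\ell|_{E_i}\not\equiv0.
\end{equation}
If $i\ge1$ and $\ell|_{E_{i-1}}\not\equiv0$, this follows from \eqref{eq:inv}. If $i\ge1$ and $\ell|_{E_{i-1}}\equiv0$, then $\langle D\ell,w\rangle$ is a nonzero integer, and the choice of $\theta$ gives
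\[
|\ell(p)|=|\langle D\ell,y\rangle|\ge\frac{\|y\|_\infty}{2q}\ge\frac{r_{i-1}}{4Q}.
\]
For $i=0$ the last bound holds because $q\ell(w/q)$ is a nonzero integer. As $|D\ell|\le R2^m$, the distance in \eqref{eq:far} is at least $r_{i-1}/(4QR2^m)-Rr_i$, and the choice of $J$ proves the claim. If there is no freezing, \eqref{eq:inv} follows at once.

Suppose that there is a freezing. Then $|z-\pi_{E_i}z|\le3Rr_i$. The projection which maps $p$ to $v'$ maps $z$ to $\pi_{E_i}z$, since $z\in v+F^\perp$ and $F\subset E_i$ if $F\ne\emptyset$. So $|v'-\pi_{E_i}z|\le Rr_i$, which gives (b). If $F\neq\emptyset$, then $|z-v|\ge\delta_{i-1}>\delta_i$, so $v'\ne v$.

The new endpoints lie in $E_i$ and within $5Rr_i$ of $z$. By \eqref{eq:far}, each form either vanishes at them or has the same sign as at $z$. Thus they belong to $\overline C$.

For $i<d$ let $\sigma',z'$ be the new scale and proxy. We have
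\begin{equation}\label{eq:update}
x-\pi_{E_i}x=\sigma\,(z-\pi_{E_i}z),
\end{equation}
whence $\sigma'\le\sigma$. Moreover $\dist(z',E_i)\ge\delta_i$ and $|z'-z|\le(R+1)\delta_i\le8R^2r_i$. Forms which vanish on $E_i$ satisfy $\ell(z')=\ell(x)/\sigma'$, and the others are covered by \eqref{eq:far}. This proves $z'\in C$ and \eqref{eq:inv}.

Finally, $\|z'-v'\|_\infty=\delta_i=8Rh$ for the next mesh $h=r_i/2$. At the start of any other mesh we have $\|z-p\|_\infty\le2h$. This proves (c).
\end{proof}

As $E_d=\R^d$, a run which survives all steps ends with a freezing. We denote its final affine function by $a_*$.

Once $F\ne\emptyset$, the gradient $Da$ is parallel to $F$ and $a(v)=f(v)$. By \eqref{eq:freeze} and the orthogonality of the edges, $a'=a$ on $F$. Consequently every later affine function $\tilde a$ of the run agrees with $a$ on $F$, and \eqref{eq:proxy} gives
\begin{equation}\label{eq:key}
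\tilde a(x)=a(x)+\sigma\,\big(\tilde a(z)-a(v)\big).
\end{equation}
This is trivially true for $F=\emptyset$. From \eqref{eq:proxy} we also get, in every step,
\begin{equation}\label{eq:grads}
h\,|D\sigma|\le1,\qquad |Dz_l|\le2/\sigma\quad(1\le l\le d).
\end{equation}

Now let the shifts be independent and uniformly distributed. As a function of $z_l$, the quantity $1-\psi_t$ is a sum of disjoint trapezoids centered on $\Gamma$, each consisting of three hat functions of mesh $h/N$. Summed over the $N$ shifts, these add up to $3$. At most two shifts have nonzero slope at a given point. Averaging over $c_t$ alone, we obtain at generic points
\begin{equation}\label{eq:mean}
\E_{c_t}\psi_t=\kappa:=1-\frac3N,\qquad \E_{c_t}|D\psi_t|\le\frac4{\sigma h}.
\end{equation}
Let $W_t=\kappa^{-t}\psi_1\cdots\psi_t$. Expressions containing $W_t$ are understood to be zero unless the run survives step $t$. Then $(W_t)$ is a martingale with mean $1$, and $0\le W_t\le2$. We define
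\[
g(x):=\E\big[W_T\,a_*(x)\big].
\]

\begin{lemma}\label{lem:ideal}
It holds a.e. on $I$ that
\[
|Dg-Df|\le300\,d^3\osc_m(f).
\]
\end{lemma}
\begin{proof}
Let $\eps=\osc_m(f)$ and let $x\in C$ be generic. For a.e. $y\in C$ the function $f-\langle Df(y),\cdot\,\rangle$ is $\eps$-Lipschitz on $\overline C$. The components of $Da_*$ in an orthonormal basis are the difference quotients of $f$ along the $d$ edges, which lie in $\overline C$. Hence
\begin{equation}\label{eq:leaf}
|Da_*-Df|\le\sqrt d\,\eps\quad\text{a.e. on }C.
\end{equation}
By the product rule,
\[
Dg(x)=\E[W_T\,Da_*]+\sum_{t=1}^T\E\Big[W_T\frac{D\psi_t}{\psi_t}\,a_*(x)\Big].
\]
For a.e. $x$ the first term is within $\sqrt d\,\eps$ of $Df(x)$.

Consider a step $t$ of round $i$. With the state before this step, put $U=a(x)+\sigma(f(z)-a(v))$. This depends only on $c_1,\dots,c_{t-1}$, and $\E_{c_t}D\psi_t=0$ by \eqref{eq:mean}. Also $D\psi_t=0$ if $\psi_t=0$. By the martingale property we may thus replace $a_*(x)$ in the $t$-th summand by
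\[
a_*(x)-U=\sigma\,\big(a_*(z)-f(z)\big),
\]
where we used \eqref{eq:key}. Let $v'$ be the next base point of the run. The proxy does not change until $v'$ is chosen, which happens in round $i$ or later. So $|z-v'|\le\delta_i\le8\sqrt d\,r_i$. Since $a_*(v')=f(v')$ and $z,v'\in\overline C$, estimate \eqref{eq:leaf} gives $|a_*(x)-U|\le8d\eps\sigma r_i$.

By \eqref{eq:mean} and $\kappa\ge1/2$, the $t$-th summand has norm at most $64d\eps\,r_i/h$. The numbers $r_i/h$ add up to at most $2d$ in each of the $d+1\le2d$ rounds. The total error is at most $(256d^3+\sqrt d)\eps$.
\end{proof}

Note that the constant does not depend on $m$. This is essential, since $m$ will grow polynomially in the reciprocal accuracy.

\section{ReLU network primitive}\label{sec:net}
The function $g$ is an average over exponentially many runs and involves exact values of $f$. We first express it through differences of $f$. To a state we attach
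\[
V=a(x)+\sigma\,\big(f(p)-a(v)\big).
\]
Initially $V=f(0)$. Directly after a freezing $V=a(x)$, and accordingly we set $V=a_*(x)$ at the end. Let $\Delta_t$ be the change of $V$ in step $t$. The martingale property gives
\begin{equation}\label{eq:tele}
g=f(0)+\sum_{t=1}^T\E[W_t\Delta_t].
\end{equation}
With $\sigma,z,p$ taken before step $t$, we have
\begin{equation}\label{eq:incr}
\Delta_t=\sigma\,\big(\alpha_t+\langle\beta_t,z-p\rangle\big).
\end{equation}
Indeed, without a freezing $\beta_t=0$ and $\alpha_t=f(p')-f(p)$, where $p'$ is the new anchor. With a freezing, \eqref{eq:key} gives $\Delta_t=\sigma(a'(z)-f(p))$. As $Da$ is orthogonal to $z-v'$, this is \eqref{eq:incr} with $\beta_t=\beta$ and
\[
\alpha_t=f(v')-f(p)+\langle\beta,p-v'\rangle.
\]
By Lemma~\ref{lem:geom}, $|p'-p|\lesssim h$ and $|v'-p|\lesssim h$. Hence $|\alpha_t|\lesssim\Lambda h$ and $|\beta_t|\lesssim\Lambda$.

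All points and flats of a run have $\poly(d,m)$ bits and are computable from the history in polynomial time. Indeed, the flats are described by the integers from \eqref{eq:LLL}, and $p-v$ is a dyadic vector with denominator at most $N/h$. Each $v'-v$ is a projection of $p-v$ determined by these flats, and the base point is a sum of at most $d+1$ such vectors. The remaining new edge directions are computed from the flats and $v'-v$.

Suppose now that $f$ has an $(n,\eps')$-slope circuit with $S$ gates, where $\eps'<1$ and $n$ is large enough for all these points. Using it for the differences of $f$, we obtain coefficients with
\begin{equation}\label{eq:hat}
|\hat\alpha_t-\alpha_t|\lesssim\eps'h,\qquad|\hat\beta_t-\beta_t|\lesssim\eps'.
\end{equation}
We allow an additional rounding within these bounds. Let $\hat\Delta_t$ and $\hat g$ be given by \eqref{eq:incr} and \eqref{eq:tele} with the new coefficients.

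For any expression $\Delta$ of the form \eqref{eq:incr} with $|\alpha_t|\le Bh$ and $|\beta_t|\le B$, Lemma~\ref{lem:geom}(c) and \eqref{eq:grads} imply
\begin{equation}\label{eq:size}
|\Delta|\lesssim B\sigma h,\qquad|D\Delta|\lesssim B.
\end{equation}
Since $\sigma h$ never increases, we also have $|DW_t|\lesssim1/(\sigma h)$. Applying this to $\hat\Delta_t-\Delta_t$ yields
\begin{equation}\label{eq:ghat}
|D\hat g-Dg|\lesssim\eps'\quad\text{a.e. on }I.
\end{equation}

Next we let a network follow a single run.

\begin{lemma}\label{lem:run}
Fix the shifts. For a suitable rounding in \eqref{eq:hat} there is a rational ReLU network of size $\poly(d,m,S,\log(1/\eps'))$ which has, for every $t$, three outputs with the following properties at generic $x\in I$. If the run survives the steps before $t$, the first two are
\[
s_t=\lambda\sigma h/N\quad\text{and}\quad\rho_t=s_t\psi_t,
\]
where $\lambda\in[1,2)$ depends only on the history. If it also survives step $t$, the third is $\hat\Delta_t$.
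\end{lemma}
\begin{proof}
The network carries the real quantities
\[
\nu=\lambda\sigma,\qquad Y=\lambda\sigma(z-v),
\]
which satisfy $\|Y\|_\infty\le\nu$. Initially $\lambda=\nu=1$ and $Y=x$. A bit $\xi$ is stored as the number $\nu\xi$.

The NAND of two stored bits is $\nu-\min\{\nu\xi,\nu\xi'\}$. So the network can execute Boolean circuits, in particular the slope circuit and all computations on the history. Furthermore $\xi Y_l=\clip(Y_l;-\nu\xi,\nu\xi)$. Summing over binary digits, it can therefore multiply $\nu$ and $Y$ exactly by stored dyadic numbers.

Consider step $t$. For each grid point $v_l+\gamma\in\Gamma$ within $9Rh$ of $p_l$, the number $\gamma$ is dyadic, and the network computes
\[
y_\gamma=Y_l-\gamma\nu=\nu\,(z_l-v_l-\gamma).
\]
By Lemma~\ref{lem:geom}(c) these grid points include both neighbors of $z_l$. Hence $\rho_t=\clip(\min_\gamma|y_\gamma|-s_t;0,s_t)$. If $\psi_t>0$, then $|y_\gamma|>s_t$ for all $\gamma$, and $\clip(Ny_\gamma/h;0,\nu)$ is the stored bit which says whether $z_l>v_l+\gamma$. These bits extend the history.

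We round so that $\hat\alpha_t/\lambda$ and $\hat\beta_t/\lambda$ are dyadic. Then
\[
\hat\Delta_t=\frac{\hat\alpha_t}{\lambda}\,\nu+\Big\langle\frac{\hat\beta_t}{\lambda},\,Y-\nu(p-v)\Big\rangle
\]
is computed exactly.

It remains to treat a freezing in a round $i<d$. By \eqref{eq:update}, $\lambda(x-\pi_{E_i}x)$ is the image of $(\nu,Y)$ under a rational matrix determined by the history. Multiply this matrix by a common denominator $q'$ of its entries and by $2^{-k}$, where $k$ is such that $\lambda'=\lambda q'2^{-k}\in[1,2)$. The result is a dyadic matrix, and applying it gives
\[
Y'=\lambda'(x-\pi_{E_i}x),\qquad\nu'=\|Y'\|_\infty/\delta_i.
\]
As $\nu'\le2\nu$, stored bits are converted by $\nu'\xi=\min\{\nu',2\nu\xi\}$. Whether a freezing occurs is itself a stored bit. If there is none we use the zero matrix, and in either case we add the old registers multiplied by the negated bit. The bit length of $\lambda$ grows by $\poly(d,m)$ in each round, so the size is as claimed.
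\end{proof}

The following standard sampling argument reduces an average of networks to polynomially many terms.

\begin{lemma}\label{lem:sample}
Let $\Phi$ be a random scalar ReLU network with finitely many values, each having at most $S$ neurons and $|\nder\Phi|\le B$ a.e. on $I$. For every $\eta\in(0,B)$ there are $M=\poly(d,S,B/\eta)$ values $\Phi_1,\dots,\Phi_M$ with
\[
\Big\|\frac1M\sum_{k=1}^M\nder\Phi_k-\E\,\nder\Phi\Big\|_{L^\infty}\le\eta.
\]
\end{lemma}
\begin{proof}
Take independent copies. By symmetrization, the expected error is at most $2\,\E\|M^{-1}\sum_k\epsilon_k\nder\Phi_k\|_{L^\infty}$ with independent random signs $\epsilon_k$. Fix the networks and number the neurons of each layer by layer. On a convex region where all earlier neurons are affine, the $j$-th neurons of the $M$ networks introduce at most $M$ hyperplanes, hence at most $(M+1)^d$ subregions. So, up to a nullset, $I$ splits into at most $(M+1)^{dS}$ regions on which all $\nder\Phi_k$ are constant. The maximal inequality for sub-Gaussian variables \cite[Sec.~2.5]{BLM}, applied to all regions and coordinates, bounds the expected error by
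\[
2B\sqrt{2d\,\log\big(2d(M+1)^{dS}\big)/M}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:prim}
For $d,m\in\N$ there is $n=\poly(d,m)$ with the following property. Let $\eta\in(0,1)$, $\Lambda\ge1$, and let $f\colon I\to\R$ be a $\Lambda$-Lipschitz function which has an $(n,\eta/n)$-slope circuit with $S$ gates. Then there is a rational ReLU network $\Phi$ of size $\poly(d,m,S,\Lambda/\eta)$ with
\[
\|Df-\nder\Phi\|_{L^\infty}\le300\,d^3\osc_m(f)+\eta.
\]
\end{theorem}
\begin{proof}
Choose $n$ so large that it bounds the bit length of all points in a run and that \eqref{eq:ghat}, with $\eps'=\eta/n$, gives $|D\hat g-Dg|\le\eta/3$.

We need to multiply $\hat\Delta_t$ by the quotients $\psi_j=\rho_j/s_j$, whose denominators can be arbitrarily small. For $\tau\in[0,1]$ consider the CPL function
\begin{align*}
\mu_\tau(\rho,u,s)={}&\min\{u^+,(\rho-\tau s)^+\}\\
&+\min\{\rho,(u-(1-\tau)s)^+\}.
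\end{align*}
On the cone $0\le\rho,u\le s$ this is the length of the intersection of the arcs $[0,\rho]$ and $[\tau s,\tau s+u]$ in $\R/s\Z$. There its partial derivatives are bounded by $1$, and
\begin{equation}\label{eq:mult}
0\le\mu_\tau\le u,\qquad\int_0^1\mu_\tau(\rho,u,s)\,d\tau=\frac{\rho u}{s}.
\end{equation}
Moreover $\mu_\tau(0,u,s)=0$ for all $u\in\R$ and $s\ge0$.

By \eqref{eq:size} there is an integer $K\lesssim\Lambda$ with $|\hat\Delta_t|\le K\sigma h/N$. Hence $|\hat\Delta_t|\le Ks_j$ for all $j\le t$ if the run survives step $t$. Let $\tau_1,\dots,\tau_T$ be uniform on $[0,1]$, independent of each other and of the shifts. From the outputs in Lemma~\ref{lem:run} define $u^{\pm}_{t,t+1}=(\pm\hat\Delta_t)^+/K$ and
\[
u^\pm_{t,j}=\mu_{\tau_j}(\rho_j,u^\pm_{t,j+1},s_j),\qquad j=t,\dots,1.
\]
This gives a random ReLU network $\Psi$ with
\[
\real\Psi=K\sum_{t=1}^T\kappa^{-t}\big(u^+_{t,1}-u^-_{t,1}\big).
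\]

Let $x$ be generic. If the run is discarded in a step $j\le t$, then $\rho_j=0$. So $u^\pm_{t,j}=0$, whatever the later outputs are, and hence $u^\pm_{t,1}=0$ near $x$. Otherwise all arguments lie in the cone, and by \eqref{eq:mult} the $t$-th summand of $\real\Psi$ has mean $W_t\hat\Delta_t$ with respect to the $\tau_j$. In this case, a.e.,
\[
|Du^\pm_{t,1}|\le\frac{|D\hat\Delta_t|}{K}+\sum_{j\le t}\big(|D\rho_j|+|Ds_j|\big),
\]
where $|D\hat\Delta_t|\lesssim\Lambda$ by \eqref{eq:size} and $|D\rho_j|+|Ds_j|\lesssim1$ by \eqref{eq:grads}. We conclude that $|\nder\Psi|\lesssim\Lambda$ a.e. for all values of the parameters, and that $\E\,\real\Psi=\hat g-f(0)$ at generic points. By Fubini's theorem and dominated convergence, $\E\,\nder\Psi=D\hat g$ a.e.

To obtain rational weights, let $S'$ bound the size of $\Psi$ apart from the $\tau_j$. No path through $\Psi$ contains two weights depending on the same $\tau_j$. With $x$ and the other parameters fixed, $\nder\Psi(x)$ is therefore a piecewise affine function of $\tau_j$. Its number of pieces and its modulus are at most $2^{\poly(S')}$, and so is its total variation. Thus we can replace the $\tau_j$, one at a time, by uniformly distributed multiples of $2^{-k}$ with $k=\poly(S',\log(1/\eta))$, and change $\E\,\nder\Psi(x)$ by at most $\eta/3$ in total.

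Now apply Lemma~\ref{lem:sample} with accuracy $\eta/3$, and let $\Phi$ compute the average of the sampled networks. Lemma~\ref{lem:ideal} completes the proof.
\end{proof}

\section{Approximation without the curse of dimensionality}\label{sec:char}
A gated network which is close to $Df$ supplies both inputs of Theorem~\ref{thm:prim}.

\begin{lemma}\label{lem:gated}
Let $f\colon I\to\R$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, and let $G$ be a rational gated network of size $S$ with $\|Df-\real G\|_{L^\infty}\le\eps$, where $\eps\in(0,1)$. Then $\osc_m(f)\le3\eps$ for some $m=\poly(S,\log(1/\eps))$. Moreover, for every $n$ there is an $(n,4\eps)$-slope circuit for $f$ of size $\poly(S,n,\Lambda/\eps)$.
\end{lemma}
\begin{proof}
For a fixed activation pattern, the input of each neuron is an affine function of $x$. Its coefficients are bounded by $2^{\poly(S)}$, and the product of all denominators in $G$ is a common denominator for them. By induction over the neurons there is $m_0=\poly(S)$ such that, on each cell of $\cL_{m_0}$, the pattern is constant and $\real G$ is affine and $2^{m_0}$-Lipschitz. The cells of $\cL_m$ have diameter at most $\sqrt d\,2^{-m}$. This gives the first claim.

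Distinct inputs satisfy $|p'-p|\ge2^{-2n}$. Let $\gamma$ be the largest power of two with $2\Lambda\gamma\sqrt d\le\eps2^{-2n}$. For $(t,u)$ uniform on $[0,1]\times I$ put
\begin{align*}
X&=(1-\gamma)\big(p+t(p'-p)\big)+\gamma u,\\
Z&=(1-\gamma)\langle Df(X),p'-p\rangle.
\end{align*}
The point $X\in I$ has a density. Integrating first over $t$ shows that $\E Z$ is within $2\Lambda\gamma\sqrt d\le\eps|p'-p|$ of $f(p')-f(p)$.

Draw $\mathcal{O}(n\Lambda^2/\eps^2)$ independent pairs $(t,u)$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the empirical mean of $Z$ is within $\eps|p'-p|$ of $\E Z$ for all inputs simultaneously. Almost surely, replacing $Df$ by $\real G$ costs at most another $\eps|p'-p|$.

The probability that $X$ is within $\zeta$ of a given hyperplane is at most $2\zeta\sqrt d/\gamma$. So, for some $\zeta=2^{-\poly(S,n,\Lambda/\eps)}$, with probability at least $3/4$ all sample points for all inputs have distance more than $\zeta$ from the zero sets of $\cL_{m_0}$. Fix a sample with all these properties. We can round it to polynomially many bits such that the points stay in their cells and the values of $\real G$ change by at most $\eps$. The resulting estimate is computable in polynomial time from $p$, $p'$, $G$, and the rounded sample.
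\end{proof}

\begin{theorem}\label{thm:main}
Let $f_d\colon[0,1]^d\to\R$, $d\in\N$, have Lipschitz constants $\poly(d)$. The following statements are equivalent, each being required for all $d\in\N$ and $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There is a rational ReLU network $\Phi$ of size $\poly(d,\eps^{-1})$ with $\|Df_d-\nder\Phi\|_{L^\infty}\le\eps$.
\item There is a rational gated network $G$ of size $\poly(d,\eps^{-1})$ with $\|Df_d-\real G\|_{L^\infty}\le\eps$.
\item It holds that $\osc_m(f_d)\le\eps$ for some $m=\poly(d,\eps^{-1})$, and for every $n$ there is an $(n,\eps)$-slope circuit for $f_d$ of size $\poly(n,d,\eps^{-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). The entries of all partial products in \eqref{eq:nder} are bounded by some $B=2^{\poly(\size\Phi)}$. The diagonal entries $\xi$ of $H(\real_k\Phi)$ are outputs of Heaviside neurons, and
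\[
\xi y=(y+2B\xi-B)^+-B\xi\quad\text{for }|y|\le B.
\]
So $\nder\Phi$ is the realization of a gated network of polynomial size, which gives (ii). Lemma~\ref{lem:gated} shows that (ii) implies (iii). Given (iii), choose $m$ with $\osc_m(f_d)\le\eps/(600d^3)$ and apply Theorem~\ref{thm:prim} with $\eta=\eps/2$ to obtain (i).
\end{proof}

If $|f_d(0)|\le2^{\poly(d)}$, then adjusting the last bias in (i) also gives $\|f_d-\real\Phi\|_{L^\infty}\le2\sqrt d\,\eps$. Statement (i) is then approximation in $W^{1,\infty}$ without the curse of dimensionality. Note that (iii) permits $2^{\poly(d,\eps^{-1})}$ cells.

For exact gradients, Lemma~\ref{lem:gated} holds with every $\eps$, and Theorem~\ref{thm:prim} gives a statement about a single network.

\begin{corollary}\label{cor:single}
Let $f\colon I\to\R$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, and let $Df=\real G$ a.e. for a rational gated network $G$. For every $\eta\in(0,1)$ there is a rational ReLU network $\Phi$ of size $\poly(\size G,\Lambda/\eta)$ with $\|\real G-\nder\Phi\|_{L^\infty}\le\eta$.
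\end{corollary}

\section{General weights}\label{sec:real}
We now allow real weights and networks of any size. In one dimension, \eqref{eq:goal} can then be achieved for every $\eps$ precisely if $Df$ is a uniform limit of step functions, i.e. has one-sided essential limits everywhere. In higher dimensions the two sides of a point are replaced by flags. A \emph{flag} consists of a point $x\in I$ and an orthonormal basis $e_1,\dots,e_d$. For $\eta>0$ it defines the simplex
\[
S_\eta=\Big\{x+\sum_jt_je_j\colon 0<t_1<\eta,\ 0<t_{j+1}<\eta t_j\Big\}.
\]

\begin{theorem}\label{thm:closure}
For a Lipschitz function $f\colon I\to\R$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $f$ is a limit of realizations of ReLU networks in $W^{1,\infty}$.
\item For every $\eps>0$ there is a finite family of hyperplanes on whose cells the essential oscillation of $Df$ is at most $\eps$.
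\item For every flag, the essential oscillation of $Df$ on $S_\eta\cap I$ tends to zero as $\eta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Realizations are CPL, so (i) implies (ii). A nonconstant affine form has no zero in $S_\eta$ once $\eta$ is small, so (ii) implies (iii).

Assume (iii), and choose for every flag a simplex on which the oscillation is at most $\eps$. If finitely many of them cover $I$ up to a nullset, their bounding hyperplanes give (ii). Otherwise there is an ultrafilter on $I$ which contains the complements of all chosen simplices and of all nullsets. Let $x$ be the limit of $y\in I$ along it. Inductively, let $e_j$ be the limit of the normalized component of $y-x$ orthogonal to $e_1,\dots,e_{j-1}$; this component vanishes only on a nullset. Along the ultrafilter the numbers $t_j=\langle y-x,e_j\rangle$ are positive, $t_1\to0$, and $t_{j+1}/t_j\to0$. So it contains every simplex $S_\eta\cap I$ of this flag, a contradiction.

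Assume (ii). Add the facets of $I$ to the family and describe its hyperplanes by a finite set $\cL$ of forms with $|D\ell|=1$. There is $c>0$ with two properties. First, for every $p$ the forms with $|\ell(p)|<c$ have a common zero, because any subfamily without one has a linear combination equal to $1$. Second, no $y\ne0$ lies in the span of the normals with $|\langle D\ell,y\rangle|<c|y|$, because $\max_\ell|\langle D\ell,\cdot\,\rangle|$ is a norm on the span of the normals of each subfamily.

We repeat Section~\ref{sec:interp} with $\cL$ in place of $\cL_m$ and a different extension of the chain. Let $E_0$ consist of a common zero of the forms with $|\ell(p)|<c$. For $i\ge1$ consider the forms which vanish on $E_{i-1}$ and satisfy $|\langle D\ell,y\rangle|<c|y|$, and let $w$ be the component of $y$ orthogonal to their normals. Then $w\ne0$ is orthogonal to $E_{i-1}$, so $\dim E_i=i$. Each form which vanishes on $E_{i-1}$ but not on $E_i$ satisfies $|\ell(p)|\ge c|y|\ge cr_{i-1}/2$. Thus \eqref{eq:far} holds for large $J$, and Lemmas~\ref{lem:geom} and~\ref{lem:ideal} follow as before, now with real edge directions.

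In Lemma~\ref{lem:run} the network can store an indicator bit for each of the finitely many histories. It can then multiply by arbitrary real numbers depending on the history, so we may take $\lambda=1$ and the exact coefficients $\alpha_t,\beta_t$. The proof of Theorem~\ref{thm:prim} gives networks with $\|Df-\nder\Phi\|_{L^\infty}\le300d^3\eps+\eta$ for every $\eta>0$. Adjusting the last bias yields (i).
\end{proof}

Every ReLU network can be simulated exactly with two hidden layers~\cite{BHRSY}, so the theorem also describes the closure of the networks of that depth. For $d\ge2$ the closure contains $|x|$ but not $\max\{|x|,1/2\}$, whose curved kink passes through a cell of every finite family of hyperplanes.

\section{Application to PDEs}
Theorem~\ref{thm:main} reduces derivative estimates to ordinary uniform estimates for the gradient. These may be obtained by any method, for instance from a differentiated equation or a stochastic representation.

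\begin{corollary}
Let $f_d\colon[0,1]^d\to\R$ have Lipschitz constants $\poly(d)$. Suppose that $Df_d$ can be approximated uniformly within $\eps$ by vector-valued ReLU networks with $\poly(d,\eps^{-1})$ neurons and real weights and biases bounded by $2^{\poly(d,\eps^{-1})}$. Then statement (i) of Theorem~\ref{thm:main} holds.
\end{corollary}
\begin{proof}
Rounding the parameters to polynomially many bits changes the realization on $I$ by at most $\eps$. This gives (ii).
\end{proof}

No second derivatives of $f_d$ are required. The next consequence concerns functions which are not continuously differentiable.

\begin{corollary}\label{cor:cpl}
Let $f_d=\E_\omega\,\varphi_d(\cdot,\omega)$, where $\omega$ consists of $\poly(d)$ random bits. Suppose that the $\varphi_d(\cdot,\omega)$ are CPL with Lipschitz constants $\poly(d)$, that each of their affine pieces is rational with $\poly(d)$ bits, and that circuits of polynomial size evaluate $\varphi_d$ at rational points. Then statement (i) of Theorem~\ref{thm:main} holds.
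\end{corollary}
\begin{proof}
All kinks lie in hyperplanes on which two pieces agree, so $\osc_m(f_d)=0$ for some $m=\poly(d)$. By Hoeffding's inequality and a union bound over the inputs, averaging $\varphi_d(p',\omega)-\varphi_d(p,\omega)$ over a suitable fixed sample of $\poly(n,d,\eps^{-1})$ values of $\omega$ gives an $(n,\eps)$-slope circuit. Thus (iii) holds.
\end{proof}

As an example, consider the Hamilton--Jacobi equation
\[
\partial_tu+\max_{y\in P}\,\langle y,D_xu\rangle=0,\qquad u(0,\cdot)=\min_j\max_k\ell_{jk}.
\]
Let the nonempty polytope $P$, given by inequalities, and the affine functions $\ell_{jk}$ have a rational description of $\poly(d)$ bits, and let $|D\ell_{jk}|\le\poly(d)$. By the Hopf--Lax formula, the viscosity solution at time one is
\[
u(1,x)=\min_j\,\min_{y\in P}\,\max_k\,\ell_{jk}(x-y).
\]
This is a minimum of polynomially many values of linear programs. It is computable in polynomial time, and its affine pieces come from basic dual solutions, which have $\poly(d)$ bits~\cite{Schrijver}. By Corollary~\ref{cor:cpl}, ReLU networks of size $\poly(d,\eps^{-1})$ approximate $u(1,\cdot)$ in $W^{1,\infty}$ on the cube. Their derivatives are accurate arbitrarily close to the shocks. Exact representations of solutions of related equations by specially designed architectures were given in~\cite{DLM}.

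\section{Relation to exact integration}
Differentiation of networks is exact, whereas Corollary~\ref{cor:single} has an error $\eta$ and a cost polynomial in $\eta^{-1}$. This cost cannot be reduced to a polynomial in $\log(\eta^{-1})$ unless $\#\mathrm P$ has circuits of polynomial size.

To see this, let $d=1$. Read the first $n$ binary digits of $x$ as the code of a Boolean formula and the next $n$ digits as an assignment, and let $G_n$ return the truth value, or zero for an invalid code. This is a gated network of size $\poly(n)$, and $\real G_n$ is a.e. the derivative of a $1$-Lipschitz function. Suppose that $\Phi$ is rational and $\|\real G_n-\nder\Phi\|_{L^\infty}<2^{-n-1}$. Then $2^{2n}$ times the increment of $\real\Phi$ over the interval belonging to a formula differs from its number of satisfying assignments by less than $1/2$. If $\Phi$ had size $\poly(n)$, this number would be computed by circuits of polynomial size.

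We have not tried to optimize the polynomials, and the networks we construct have polynomial depth. The rationality of the weights enters Theorem~\ref{thm:main} through \eqref{eq:LLL}. We do not know whether the equivalence of (i) and (ii) persists when arbitrary real weights are allowed and only neurons are counted.

\end{document}
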